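\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\height}{ht}
\DeclareMathOperator{\tr}{tr}

\title{On the depth needed to sample determinantal point processes\\
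on a qubit communication graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projection determinantal point process (DPP) of rank $r\leq N/2$ on $N$ items can be sampled by a quantum circuit that mimics a QR decomposition.
Bardenet, Fanuel, and Feller asked how this circuit should be adapted to the graph $G$ of the pairs of qubits that a machine can couple.
We study the smallest depth that suffices for exact sampling, in the worst case over kernels, among all ancilla-free unitary circuits with one prescribed qubit per item.
Let $\tau_r(G)$ be the minimum, over spanning trees, of the broadcast time plus $r$ times the maximum degree.
On every connected graph, we build circuits with $\cO(Nr)$ two-qubit gates and depth $\cO(\tau_r(G))$.
Our main result is a converse.
If $G$ has a spanning tree of maximum degree $\Delta$, then arbitrary two-qubit gates cannot improve on $\tau_r(G)$ by more than a factor $\cO(\log^2N+\Delta)$.
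An example shows that the term $\Delta$ is needed.
The optimal depth is $\Theta(r+\diam G)$ on graphs of bounded degree, and it is $\sqrt{Nr}$, up to logarithmic factors, on a line of qubits all coupled to one bus qubit.
The converse rests on a Schatten quasi-norm inequality for the output law of a shallow circuit, which lets us extract a good spanning tree from the circuit itself.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Determinantal point processes, quantum circuits, qubit connectivity, Givens rotations, depth lower bounds.}

\tableofcontents

\section{Introduction}

Determinantal point processes (DPPs) describe the positions of free fermions \citep{Mac72}, and they serve in machine learning to draw diverse subsets of a finite set \citep{KuTa12}.
Their physical origin suggests a quantum sampler: prepare a Slater determinant of $r$ fermions on $N$ qubits, then measure every qubit.
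\citet{BFF23} worked out this route and observed that the preparation circuits are parallel QR decompositions by Givens rotations.

The depth of these circuits depends on which qubits can interact.
On a line, it is $\cO(N)$ \citep{Kiv18,Jia18}.
When all pairs can interact, \citet{KePr22} and \citet{BFF23} report $\cO(r\log N)$; see also \citep{Che23}.
Actual machines lie in between.
\citet[Sections 6.1 and 7]{BFF23} design a decomposition by hand for a T-shaped graph of five qubits, and they leave open the problem of finding the best one for a given graph.
We address this problem with depth as the criterion.
We also ask whether a circuit that has nothing to do with QR could be shallower.

To our knowledge, earlier work on general graphs is not specific to Slater determinants.
\citet{YAZ22} treat arbitrary states, for which the depth is exponential.
\citet{YuZh24} show that the worst-case overhead of compiling a circuit to a graph is governed by its routing number.
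On a square grid, such a compilation turns the all-to-all circuits into circuits of depth $r\sqrt N$ up to logarithms, and \citet{LXD26} show that fermionic modes can also be permuted there in depth $\cO(\sqrt N)$.
As for lower bounds, the closest work is that of \citet{Lan26}, who determine optimal gate counts for preparing fermionic Gaussian states with nearest-neighbour gates.

Our first contribution is a circuit of depth $\cO(b(T)+r\Delta(T))$ for any spanning tree $T$ of the communication graph, where $b(T)$ is the broadcast time of $T$ and $\Delta(T)$ its maximum degree.
On a square grid, this is $\cO(r+\sqrt N)$.
One difficulty is that a Givens rotation between modes that are not consecutive in the Jordan--Wigner order involves the parity of all the modes in between.
An elimination scheme that follows the edges of a graph is thus not yet a circuit on that graph.
Our bounds count actual two-qubit gates.

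Our second and main contribution is that the best such tree is nearly optimal among \emph{all} exact samplers in our model, on every graph that has some spanning tree of bounded degree.
The graph itself may have vertices of large degree, and the best tree may need them.
Consider for instance a line of qubits that are all coupled to one extra qubit.
Light cones and parameter counting give a lower bound of order $r+\sqrt N$.
We show that the right answer is $\sqrt{Nr}$, up to logarithms.
The line offers enough bandwidth and the extra qubit offers short paths, but a sampler needs both on the same paths.

We set up the model and state the main theorem in Section~\ref{s:setting}.
Section~\ref{s:upper} turns trees into circuits, and Section~\ref{s:lower} turns circuits into trees.
Section~\ref{s:examples} treats three families of graphs, and Section~\ref{s:discussion} lists what remains open.
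Two elementary proofs are deferred to Appendix~\ref{s:details}.

\paragraph*{Notations.}
We write $[N]=\{1,\dots,N\}$, and $(\be_i)$ is the canonical basis of $\mathbb{C}^N$.
A star denotes the adjoint, and $\log$ is in base $2$.
The operator norm is $\|\cdot\|$.
For $p>0$, $\|\bM\|_p^p$ is the sum of the $p$th powers of the singular values of $\bM$.
The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{Projection DPPs, circuits, and trees}
\label{s:setting}

Throughout, $G$ is a connected graph with vertex set $[N]$, and $1\leq r\leq N/2$.
Larger ranks reduce to this case by taking the complement of the sample.

\subsection{Projection DPPs}

Let $\bK$ be an $N\times N$ orthogonal projection of rank $r$.
A random set $Y\subseteq[N]$ has law $\DPP(\bK)$ if $\mathbb{P}(S\subseteq Y)=\det\bK_S$ for all $S\subseteq [N]$.
In particular,
\begin{equation}
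\label{e:cov}
\mathrm{Cov}(1_{i\in Y},1_{j\in Y})=-|\bK_{ij}|^2,\qquad i\neq j.
\end{equation}
Let $a_1,\dots,a_N$ be fermionic annihilation operators with vacuum $\ket\emptyset$.
For a unit vector $\bv\in\mathbb{C}^N$, put
\[
\gamma(\bv)=\sum_{i=1}^N\left(v_i\,a_i^*+\overline{v_i}\,a_i\right).
\]
If $\bv_1,\dots,\bv_r$ is an orthonormal basis of the range of $\bK$, then $\gamma(\bv_1)\cdots\gamma(\bv_r)\ket\emptyset$ is the corresponding Slater determinant.
Measuring its occupation numbers $n_i=a_i^*a_i$ yields a sample of $\DPP(\bK)$ \citep{KePr22,BFF23}.
The Jordan--Wigner transformation stores $n_i$ in qubit $i$.
It depends on an ordering of the modes, but the law of the measurement does not, so we may choose the ordering.

\subsection{Circuits on a graph}

\begin{definition}[Sampling depth]
\label{d:depth}
A circuit of depth $d$ on $G$ has one qubit per vertex and starts from a pure product state.
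It applies $d$ layers, each made of arbitrary two-qubit unitaries on pairwise disjoint edges of $G$.
All qubits are then measured, and the output is the set of vertices that read $1$.

We let $D_\varepsilon(G,r)$ be the least $d$ such that every rank-$r$ projection DPP on $[N]$ is within total variation distance $\varepsilon$ of the output of some circuit of depth $d$ on $G$.
We write $D(G,r)=D_0(G,r)$.
\end{definition}

One-qubit gates are free, since they can be absorbed in the input or in other gates.
Both the gates and their positions may depend on the kernel.
There are no ancillas, intermediate measurements, classical random choices, or postprocessing.

\subsection{The cost of a spanning tree}

An \emph{ordered tree} is a rooted tree in which the children of each vertex are ordered.
Imagine that the root holds a message, and that each informed vertex calls its children in order, one per unit of time.
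The time $t(v)$ at which $v$ is informed satisfies $t(\text{root})=0$, and $t(w)=t(v)+j$ if $w$ is the $j$th child of $v$.
The \emph{broadcast time} is $b(T)=\max_v t(v)$.
It is at least the height $\height(T)$, and at least the maximum degree $\Delta(T)$.

\begin{definition}[Tree cost]
With minima over the ordered spanning trees $T$ of $G$, let
\[
b(G)=\min_T b(T),\qquad \tau_r(G)=\min_T\big(b(T)+r\Delta(T)\big).
\]
Let also $\Delta_r(G)$ be the least maximum degree of a spanning forest of $G$ whose components all have at least $r$ vertices.
\end{definition}

The quantity $\tau_r$ is a weighted relative of the \emph{poise} of \citet{Rav94}, which is the least sum of the diameter and the maximum degree of a spanning tree.

\begin{theorem}[Depth and tree cost]
\label{t:main}
For every connected graph $G$ on $[N]$ and every $1\leq r\leq N/2$,
\[
\frac{c\,\tau_r(G)}{\log^2N+\Delta_r(G)}\;\leq\;D(G,r)\;\leq\;C\,\tau_r(G).
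\]
The upper bound is achieved with at most $CNr$ gates.
\end{theorem}

Note that $\Delta_r(G)\leq\Delta(T)$ for \emph{every} spanning tree $T$, however deep.
The two bounds thus match up to $\cO(\log^2N)$ for all graphs with a Hamiltonian path.
They also do for machines made of connected modules of bounded degree, each with at least $r$ qubits, whatever the links between modules.

\section{From spanning trees to circuits}
\label{s:upper}

The construction combines the products of operators $\gamma(\bv)$ of \citet{KePr22}, the pipelining of eliminations in parallel QR \citep{SaKu78}, and the repeated particle--hole transformation on a single mode of \citet{Jia18}.
Signs are handled by storing parities of subtrees, as in \citep{BrKi02,HTW17}.

\begin{proposition}[Pipelined QR on a tree]
\label{p:upper}
Let $T$ be an ordered tree on $[N]$, $N\geq2$, and let $\bv_1,\dots,\bv_s$ be unit vectors, $s\geq 1$.
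For a Jordan--Wigner ordering that depends only on $T$, the state $\gamma(\bv_1)\cdots\gamma(\bv_s)\ket\emptyset$ is prepared by a circuit on $T$ with $\cO(Ns)$ gates and depth $\cO(b(T)+s\Delta(T))$.
\end{proposition}

\begin{proof}
Write $o$ for the root, $b=b(T)$, and $\Delta=\Delta(T)$.
Let $T'$ be the binary tree on $[N]$ in which the children of $v$ are its first child and its next sibling in $T$, when they exist.
The depth of $v$ in $T'$ is $t(v)$.
An edge of $T'$ has \emph{level} $t$ if its lower endpoint has depth $t$.

\emph{Factorization.}
A \emph{rotation} on an edge is a unitary of $\mathbb{C}^N$ that acts only on the two corresponding coordinates.
A \emph{sweep} applies one rotation per edge of $T'$, by increasing level, in an order within each level that we fix below.
For every unit vector $\bv$, some sweep $\bU$ satisfies $\bU\be_o=\bv$.
Indeed, go through the edges in the reverse order.
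On each edge, choose the rotation that makes the current entry of $\bv$ zero at the child and nonnegative at the parent.
This maps $\bv$ to $\be_o$, and $\bU$ is the inverse map.

For a unitary $\bU$ of $\mathbb{C}^N$, let $\cU$ be its second quantization, so that $\cU\ket\emptyset=\ket\emptyset$ and $\cU\gamma(\bv)\cU^*=\gamma(\bU\bv)$.
If $\bU_1\be_o=\bv_1$, then
\[
\gamma(\bv_1)\cdots\gamma(\bv_s)\ket\emptyset
=\cU_1\,\gamma(\be_o)\,\gamma(\bU_1^*\bv_2)\cdots\gamma(\bU_1^*\bv_s)\ket\emptyset .
\]
By induction, there are sweeps $\bU_1,\dots,\bU_s$ such that
\begin{equation}
\label{e:sweeps}
\gamma(\bv_1)\cdots\gamma(\bv_s)\ket\emptyset
=\cU_1\gamma(\be_o)\,\cU_2\gamma(\be_o)\cdots\cU_s\gamma(\be_o)\ket\emptyset .
\end{equation}

\emph{Encoding.}
Order the modes by a preorder traversal of $T'$.
During the computation, let qubit $v$ store the parity $p_v$ of the number of particles in the subtree of $T'$ rooted at $v$.
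The vacuum is the all-zero string, and $n_v$ is the sum modulo $2$ of $p_v$ and of the bits stored at the children of $v$ in $T'$.
Since $o$ comes first, $\gamma(\be_o)$ flips $n_o$ with no sign.
It is thus a Pauli $X$ gate on qubit $o$, and we give it level $0$.

Consider a rotation between $v$ and its child $w$ in $T'$.
Its second quantization either leaves $(n_v,n_w)$ unchanged or moves a particle between $v$ and $w$, which flips $p_w$ and no other stored bit.
The amplitudes depend only on $n_v$, $n_w$, and the parity of the modes strictly between $v$ and $w$ in the ordering.
There are either no such modes, or they form the subtree of the other child of $v$, which stores their parity.
The rotation is therefore a unitary on the set $S$ made of $v$ and the children of $v$ and $w$ in $T'$.

The set $S$ has at most five elements and is connected in $T'$.
Add to it the parents in $T$ of its elements, and call the result $\widehat S$.
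Then $\widehat S$ has at most ten elements and is connected in $T$.
Any unitary on $\widehat S$ is a product of $\cO(1)$ two-qubit gates on the edges of $T$ inside $\widehat S$.

After the $s$ sweeps, we run one more pass through the edges of $T'$ by increasing level, applying a CNOT from child to parent.
Each child still holds its parity bit when it serves as a control, so this pass replaces every $p_v$ by $n_v$.
The total number of gates is $\cO(Ns)$.

\emph{Scheduling.}
For an operation of level $t$, the vertices $u\in S$ have $t(u)\in[t-1,t+1]$, and those of $\widehat S$ have
\begin{equation}
\label{e:window}
t(u)\in[t-\Delta-1,\;t+1].
\end{equation}
A vertex lies in $\cO(1)$ sets $S$, and it has at most three children $u$ in $T$ with $t(u)\in[t-1,t+1]$.
It therefore lies in $\cO(1)$ sets $\widehat S$ of level $t$.
A greedy colouring splits the edges of each level into $\cO(1)$ groups, within which the sets $\widehat S$ are disjoint.
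We run these groups one after the other.
This fixes the order within a level, and each level takes $\cO(1)$ layers.

Number the $s+1$ passes $j=0,\dots,s$ in chronological order, and run level $t$ of pass $j$ in the time slot $t+j(\Delta+3)$.
By \eqref{e:window}, two operations that share a qubit have levels differing by at most $\Delta+2$.
If they belong to different passes, they thus fall in different slots, in their original order.
The schedule therefore prepares \eqref{e:sweeps}, in at most $b+s(\Delta+3)+1$ slots of $\cO(1)$ layers.
\end{proof}

Taking $s=r$ and an orthonormal basis of the range of $\bK$ proves the upper bound in Theorem~\ref{t:main}.
Given this basis and the tree, the rotations are computed in $\cO(Nr^2)$ arithmetic operations.

\begin{remark}[Pfaffian processes]
Proposition~\ref{p:upper} does not need orthogonality, so it covers the states of \citet{FaBa25}.
Moreover, every element of $O(2N)$ is a product of at most $2N$ reflections, so that every pure fermionic Gaussian state has this form with $s\leq2N$, up to a phase.
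The projective Pfaffian processes of \citet{BFF23} are thus sampled in depth $\cO(N\Delta(T))$.
\end{remark}

\begin{remark}[Finding the tree]
\label{r:finding}
If the child with the largest subtree is always called first, then every step to another child at least halves the current subtree.
With this ordering,
\begin{equation}
\label{e:heavy}
b(T)\leq\height(T)+\Delta(T)\log N.
\end{equation}
Given $\ell\geq\diam G$, the polynomial-time algorithm of \citet{Rav94} finds a spanning tree of diameter $\cO(\ell\log N)$ whose maximum degree is within a factor $\cO(\log^2N)$ of the best among spanning trees of diameter at most $\ell$.
Trying all $\ell$ and using \eqref{e:heavy} gives a tree of cost $\cO(\tau_r(G)\log^3N)$.
\end{remark}

\section{From circuits to spanning trees}
\label{s:lower}

We start with what the standard arguments give.
The following lemma is proved in Appendix~\ref{s:proof_elementary}, by a light-cone argument and by counting.

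\begin{lemma}[Elementary obstructions]
\label{l:elementary}
Let $0\leq\varepsilon\leq1/(10N^3)$.
\begin{enumerate}
\item[(i)] We have $b(G)\leq2D_\varepsilon(G,r)$.
\item[(ii)] Some rank-$r$ projection DPP needs at least $cNr$ gates to be sampled within total variation distance $\varepsilon$. In particular, $D_\varepsilon(G,r)\geq cr$.
\end{enumerate}
\end{lemma}

To go further, we show that a sampler must join prescribed sets of $r$ qubits by many paths that are both short and nearly disjoint.
The rank of the joint law of two sets of outputs is the usual way to force disjoint paths, but it gives little control on their lengths.
The reason is post-selected teleportation, which carries rank through any number of relays in constant depth.
Each relay, however, makes most singular values much smaller.
We therefore replace the rank by $\|\cdot\|_p^p$, with $p$ of order $1/\log N$.

\subsection{Correlations along a chain}

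We use two properties of Schatten quasi-norms \citep{McC67}:
\begin{align}
\|\bM_1\cdots\bM_h\|_{2/h}&\leq\|\bM_1\|_2\cdots\|\bM_h\|_2,\label{e:holder}\\
\|\bM_1+\bM_2\|_p^p&\leq\|\bM_1\|_p^p+\|\bM_2\|_p^p,\qquad 0<p\leq1.\label{e:triangle}
\end{align}
Also, multiplying by a matrix of operator norm at most $1$ increases no singular value.

\begin{lemma}[Chain of relays]
\label{l:chain}
Consider parties $0,\dots,h+1$.
For $0\leq j\leq h$, let parties $j$ and $j+1$ share a pure state $\phi_j$, and let $\Phi=\phi_0\otimes\dots\otimes\phi_h$.
For $1\leq j\leq h$, let $O_j$ act on the two systems of party $j$, with $\|O_j\|\leq1$.
Let $(E_x)$ act on party $0$ and $(F_y)$ on party $h+1$, with $\|\sum_xz_xE_x\|\leq1$ and $\|\sum_yz_yF_y\|\leq1$ for all unit vectors $z$.
Then the matrix
\[
\bM(x,y)=\bra\Phi E_x\otimes O_1\otimes\dots\otimes O_h\otimes F_y\ket\Phi
\]
satisfies $\|\bM\|_{2/h}\leq1$.
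\end{lemma}

\begin{proof}
If $\|O\|\leq1$, the rows and columns of $O$ have Euclidean norm at most $1$.
Hence, for any probability vector $\mu$,
\begin{equation}
\label{e:weighted}
\sum_{k,l}\sqrt{\mu_k\mu_l}\,|O_{kl}|^2\leq\sum_{k,l}\frac{\mu_k+\mu_l}{2}\,|O_{kl}|^2\leq1 .
\end{equation}
Take Schmidt decompositions $\phi_j=\sum_\alpha\sqrt{\lambda_{j,\alpha}}\,\ket{\alpha}\ket{\alpha}$, and put $w_j(\alpha,\alpha')=(\lambda_{j,\alpha}\lambda_{j,\alpha'})^{1/4}$.
Expanding $\Phi$ gives $\bM=\mathbf{L}\,\bM_1\cdots\bM_h\,\mathbf{R}$, where
\begin{align*}
\mathbf{L}\big(x,(\alpha,\alpha')\big)&=w_0(\alpha,\alpha')\,\bra\alpha E_x\ket{\alpha'},\\
\bM_j\big((\alpha,\alpha'),(\beta,\beta')\big)&=w_{j-1}(\alpha,\alpha')\,w_j(\beta,\beta')\,\bra{\alpha\beta}O_j\ket{\alpha'\beta'},\\
\mathbf{R}\big((\beta,\beta'),y\big)&=w_h(\beta,\beta')\,\bra\beta F_y\ket{\beta'}.
\end{align*}
By \eqref{e:weighted} with $\mu=\lambda_{j-1}\otimes\lambda_j$, we have $\|\bM_j\|_2\leq1$.
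By \eqref{e:weighted} with $O=\sum_xz_xE_x$, the vector $z^\top\mathbf{L}$ has norm at most $1$ for every unit $z$.
Thus $\|\mathbf{L}\|\leq1$, and likewise $\|\mathbf{R}\|\leq1$.
We conclude with \eqref{e:holder}.
\end{proof}

\subsection{Cutting a circuit into a chain}

The \emph{diagram} of a circuit is the directed acyclic multigraph with one node per input, gate, and output.
Its arcs are the \emph{wires}.
In depth $d$, each qubit has at most $d+1$ wires, and so does each directed path.
We identify a set of qubits with its output nodes.
An \emph{$h$-zigzag} is a walk in the diagram made of $2h$ consecutive pieces, possibly empty, which go alternately against and along the wires, starting against them.

\begin{lemma}[Cutting all zigzags]
\label{l:cut}
Let $Y$ be the output of a circuit, let $A,B\subseteq[N]$ be disjoint, and let
\[
\bP(x,y)=\mathbb{P}(Y\cap A=x,\;Y\cap B=y),\qquad x\subseteq A,\ y\subseteq B.
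\]
Let $h\geq2$ and $p=2/h$.
If a set $\cX$ of wires meets every $h$-zigzag from $A$ to $B$, then $\|\bP\|_p^p\leq8^{|\cX|}$.
\end{lemma}

\begin{proof}
We first cut the wires of $\cX$, as in \citep{PHOW20}.
Any one-qubit operator satisfies $\rho=\frac12\sum_\sigma\tr(\sigma\rho)\,\sigma$, where $\sigma$ ranges over the identity and the three Pauli matrices.
Diagonalizing the last factor writes the identity channel as a sum of eight maps $\rho\mapsto\pm\frac12\tr(\sigma\rho)\ket e\bra e$, with $e$ a unit vector.

Replace each wire of $\cX$ by two half-wires, the first ending at a new output and the second starting at a new input.
We obtain a unitary circuit on $N+|\cX|$ qubits, the \emph{cut circuit}.
By linearity, $\bP$ is a combination, with coefficients of modulus at most $1$, of $8^{|\cX|}$ matrices
\begin{equation}
\label{e:term}
\bM(x,y)=\bra\psi\Pi_x\otimes\Pi_y\otimes\Sigma\ket\psi .
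\end{equation}
Here $\psi$ is the final state of the cut circuit for some pure product input, $\Pi_x$ and $\Pi_y$ project on basis states of $A$ and $B$, and $\Sigma$ is a tensor product of Pauli matrices and identities on the other outputs.
By \eqref{e:triangle}, it suffices to prove $\|\bM\|_p\leq1$.

Say that two outputs of the cut circuit are adjacent if they have a common ancestor.
We claim that $A$ and $B$ are at distance at least $h+1$ for this adjacency.
Otherwise, the cut circuit has an $h$-zigzag from $A$ to $B$.
New nodes have degree one, so the walk can only visit them by going back and forth along a half-wire.
Deleting these excursions leaves an $h$-zigzag of the original diagram that avoids $\cX$, a contradiction.

Label each output by its distance to $A$, capped at $h+1$.
Then $A$ has label $0$ and $B$ has label $h+1$.
For a node $u$, let $\Lambda(u)$ be the set of labels of the outputs reachable from $u$.
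These outputs are pairwise adjacent, so $\Lambda(u)$ is of the form $\{j\}$ or $\{j,j+1\}$.
Moreover, $\Lambda$ can only shrink along a wire.

It follows that the set of nodes with $\Lambda=\{j,j+1\}$ contains all its ancestors.
This subcircuit prepares a pure state $\phi_j$ on its outgoing wires, each of which ends at a node with $\Lambda=\{j\}$ or $\Lambda=\{j+1\}$.
We give the wire to party $j$ or $j+1$ accordingly.
Similarly, the set of nodes with $\Lambda=\{j\}$ contains all its descendants.
It forms an isometry $V_j$ from the wires given to party $j$ to the outputs with label $j$.
An empty set of wires stands for a one-dimensional space.
Therefore
\[
\psi=(V_0\otimes\dots\otimes V_{h+1})(\phi_0\otimes\dots\otimes\phi_h).
\]
The observable in \eqref{e:term} is a tensor product over labels.
Conjugating its $j$th factor by $V_j$ puts $\bM$ in the form of Lemma~\ref{l:chain}.
The conditions on the two end parties hold because $\|\sum_xz_x\Pi_x\|=\max_x|z_x|$.
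\end{proof}

\subsection{A kernel that forces many short paths}

The next lemma is proved in Appendix~\ref{s:proof_clusters}.

\begin{lemma}[Clusters]
\label{l:clusters}
The graph $G$ has a spanning forest $F$ of maximum degree at most $\Delta_r(G)$, whose components have at least $r$ vertices and diameter at most $3r$.
\end{lemma}

Call these components \emph{clusters}, and let $m$ be their number.
In the $j$th cluster, mark a set $A_j=\{i_{j,1},\dots,i_{j,r}\}$ of $r$ vertices, and say that $i_{j,l}$ has colour $l$.
Define the rank-$r$ projection
\begin{equation}
\label{e:kernel}
\bK_\star=\sum_{l=1}^r\mathbf{u}_l\mathbf{u}_l^*,\qquad
\mathbf{u}_l=\frac1{\sqrt m}\sum_{j=1}^m\be_{i_{j,l}} .
\end{equation}
The process $\DPP(\bK_\star)$ picks one vertex of each colour, uniformly and independently.
We call a circuit \emph{faithful} if its output always consists of one marked vertex of each colour, and if each such set has probability at least $N^{-2r}$.
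An exact sampler is faithful, since it gives these sets probability $m^{-r}$.

Fix a faithful circuit of depth $d$ on $G$, and set
\[
h=\lceil8\log N\rceil,\qquad L=2h(d+1),\qquad k=\lceil r/6\rceil .
\]
Let $H$ be the undirected multigraph obtained from the diagram by replacing each wire with $2h$ parallel edges.

\begin{lemma}[Many short paths]
\label{l:paths}
Any two distinct marked sets $A,B$ are joined in $H$ by $k$ edge-disjoint paths of length at most $L$.
\end{lemma}

\begin{proof}
Identify the subsets of $A$ and of $B$ with sets of colours, and let $\bP$ be as in Lemma~\ref{l:cut}.
By faithfulness, $\bP(x,[r]\setminus y)$ vanishes unless $x\subseteq y$, and it is at least $N^{-2r}$ when $x=y$.
Up to reordering rows and columns, $\bP$ is thus triangular.
The geometric mean of its $2^r$ singular values is $|\det\bP|^{2^{-r}}\geq N^{-2r}$.
For $p=2/h$, the inequality of arithmetic and geometric means gives
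\[
\|\bP\|_p^p\geq2^rN^{-2rp}\geq2^{r/2}.
\]
By Lemma~\ref{l:cut}, any set of wires that meets every $h$-zigzag from $A$ to $B$ has at least $r/6$ elements.

Now form a flow network from $2h$ copies of the diagram, with the wires reversed in the odd copies.
Give capacity $1$ to each wire of each copy.
Add an arc of infinite capacity from each node to the same node in the next copy.
The paths from $A$ in the first copy to $B$ in the last one project exactly onto the $h$-zigzags from $A$ to $B$.
A finite cut thus projects onto a set of wires meeting all these zigzags, and so it has capacity at least $k$.

By the max-flow min-cut theorem, there are $k$ paths that share no arc of capacity $1$.
Each uses at most $d+1$ wires per copy.
Identifying the $2h$ copies of a wire with the parallel edges of $H$, and erasing loops, gives the result.
\end{proof}

\subsection{Merging the clusters}

The paths of Lemma~\ref{l:paths} may overlap heavily for different pairs of clusters.
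To separate them, we use a classical packing theorem.

\begin{theorem}[\citealp{Lov76,Che77}]
\label{t:packing}
Consider a multigraph with at least two terminal nodes, in which all other nodes have even degree.
For a terminal $u$, let $\lambda(u)$ be the least number of edges that separate $u$ from the other terminals.
There is a family of edge-disjoint paths, each joining two distinct terminals and containing no other terminal, such that every terminal $u$ is an endpoint of $\lambda(u)$ of them.
\end{theorem}

The merging procedure below follows the approach of \citet{Rav94} and \citet{IRRS18} for constructing trees of small poise.

\begin{proposition}[Extracting a tree]
\label{p:tree}
If $G$ carries a faithful circuit of depth $d$, then it has a rooted spanning tree $T$ with
\[
\height(T)+r\Delta(T)\leq r\Delta_r(G)+C\big((d+1)\log^2N+r\log N\big).
\]
\end{proposition}

\begin{proof}
Initially, all clusters are active.
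We perform the following round as long as the number $n$ of active clusters is at least $2$.

\emph{Packing.}
For each active cluster, take $k$ paths from Lemma~\ref{l:paths} towards some other active cluster.
Their union is a subgraph of $H$ with at most $nkL$ edges.
Double each of its edges, and contract the marked set of each active cluster to a terminal.
All degrees are now even, and $\lambda(u)\geq2k$ for each terminal $u$.
Consider the family of paths given by Theorem~\ref{t:packing}.

Call a path \emph{long} if it has more than $8L$ edges, and \emph{short} otherwise.
There are at most $2nkL$ edges, hence at most $nk/4$ long paths.
So at most $n/2$ terminals are endpoints of more than $k$ long paths.
Each of the other terminals, which we call \emph{good}, is an endpoint of at least $k$ short paths.

\emph{Merging.}
Each good terminal picks one of its short paths, uniformly and independently, and points to the other endpoint.
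The resulting directed graph has no loop and has out-degrees at most $1$, so its vertices can be split into three independent sets.
One of them contains at least $n/6$ good terminals.
We deactivate the clusters of these good terminals.
Each of them points to a cluster that remains active.
The process thus ends with a single active cluster, after at most $R=\lceil6\ln N\rceil$ rounds.

\emph{Congestion.}
For a vertex $v$ of $G$, let $Z_v$ count the picks, over all rounds, whose path uses a wire of qubit $v$.
In one round, the wires of $v$ account for at most $2\cdot2h(d+1)=2L$ edges of the doubled graph.
At most $2L$ paths of the family use them, and each endpoint picks a given path with probability at most $1/k$.
Conditionally on the previous rounds, the increment of $Z_v$ is therefore a sum of independent Bernoulli variables with total mean at most $4L/k$.
It follows that
\[
\mathbb{E}\,\mathrm{e}^{Z_v}\leq\exp\big(4(\mathrm{e}-1)LR/k\big)\leq\exp(7LR/k).
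\]
By Markov's inequality and a union bound, there is an outcome in which $Z_v\leq7LR/k+\ln(2N)$ for all $v$.
We fix such an outcome.

\emph{The tree.}
Two consecutive wires of a path in $H$ belong to the same qubit or to adjacent qubits.
Each picked path thus yields a simple path in $G$, of length at most $8L$, between the two clusters, and it visits only qubits whose wires were used.
Let $G'$ be the union of these paths and of the forest $F$.
The degree of $v$ in $G'$ is at most $\Delta_r(G)+2Z_v$.

From any vertex, we reach the last active cluster by following the paths picked at the times of deactivation.
These times increase along the way, so we follow at most $R$ paths and cross at most $R+1$ clusters.
Let $T$ be a breadth-first spanning tree of $G'$ rooted in the last cluster.
Since $r/k\leq6$, we get
\[
\height(T)\leq3r(R+1)+8LR,\qquad
r\Delta(T)\leq r\Delta_r(G)+84LR+2r\ln(2N).
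\]
Finally, $R=\cO(\log N)$ and $LR=\cO((d+1)\log^2N)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
Let $D=D(G,r)$.
By Lemma~\ref{l:elementary}, $D\geq1$ and $r\leq CD$.
If $r<\log N$, use a tree that achieves $b(G)$.
Since $\Delta(T)\leq b(T)$,
\[
\tau_r(G)\leq(1+r)\,b(G)\leq4D\log N .
\]
If $r\geq\log N$, apply Proposition~\ref{p:tree} to an exact sampler of $\DPP(\bK_\star)$ of depth $D$, and order the resulting tree as in \eqref{e:heavy}.
Then
\[
\tau_r(G)\leq\height(T)+2r\Delta(T)\leq2r\Delta_r(G)+CD\log^2N\leq C\big(\Delta_r(G)+\log^2N\big)D.\qedhere
\]
\end{proof}

\section{Three families of communication graphs}
\label{s:examples}

\subsection{The case of bounded degree}

For graphs of bounded degree, there is no logarithmic loss, and small errors do not help.

\begin{corollary}[Bounded degree]
\label{c:bounded}
If $G$ has maximum degree $\Delta$ and $0\leq\varepsilon\leq1/(10N^3)$, then
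\[
c\,(r+\diam G)\leq D_\varepsilon(G,r)\leq C\Delta\,(r+\diam G).
\]
The circuits that achieve the upper bound have $\cO(Nr)$ gates, which is optimal in the worst case.
\end{corollary}

\begin{proof}
A breadth-first tree has $b(T)\leq\Delta\diam G$, and Proposition~\ref{p:upper} applies.
The lower bounds follow from Lemma~\ref{l:elementary} and $\diam G\leq2b(G)$.
\end{proof}

On a square grid, for instance, the optimal depth is $\Theta(r+\sqrt N)$.

\subsection{The case of a lattice with a bus}

\begin{corollary}[One bus qubit]
\label{c:bus}
Fix $q\geq1$.
Let $G$ be the $q$-dimensional grid of side $n$, together with one vertex adjacent to all the others, so that $N=n^q+1$.
With constants that depend only on $q$,
\[
c_q\,\frac{r+(Nr)^{1/(q+1)}}{\log^2N}\leq D(G,r)\leq C_q\Big(r+(Nr)^{1/(q+1)}\Big).
\]
\end{corollary}

\begin{proof}
The graph has a Hamiltonian path, so $\Delta_r(G)\leq2$, and it suffices to estimate $\tau_r(G)$.
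Cut the grid into $\ell^q$ boxes of side $\cO(n/\ell)$, with $\ell=\lceil(n/r)^{1/(q+1)}\rceil$.
Attach a breadth-first tree of each box to the bus.
This tree has cost $\cO(r\ell^q+n/\ell)=\cO(r+(Nr)^{1/(q+1)})$.

Conversely, removing the bus from a spanning tree $T$ leaves at most $\Delta(T)$ subtrees of the grid, each of diameter at most $2b(T)$.
Hence $N-1\leq\Delta(T)(2b(T)+1)^q$.
For an optimal tree, this gives $r(N-1)\leq3^q\tau_r(G)^{q+1}$.
Finally, $\tau_r(G)\geq r$.
\end{proof}

For $q=1$ and $r=\sqrt N$, the depth is $N^{3/4}$ up to logarithms.
Yet the graph has diameter $2$, broadcast time $\Theta(\sqrt N)$, and a spanning tree of degree $2$, and Lemma~\ref{l:elementary} only gives $\Omega(\sqrt N)$.

\subsection{A case where spanning trees are not optimal}

The term $\Delta_r(G)$ cannot be dropped from Theorem~\ref{t:main}.
Poorly connected qubits can serve as storage, while the rotations take place elsewhere.

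\begin{proposition}[Caterpillars]
\label{p:caterpillar}
Let $r\geq2$, $N=4r$, and let $\Delta$ divide $2r$.
Let $G$ be a path on $2r$ vertices, of which $2r/\Delta$ carry $\Delta$ additional leaves each.
Then $\Delta\leq\Delta_r(G)\leq\Delta+2$ and $\tau_r(G)\geq r\Delta$, while $D(G,r)=\cO(r)$.
\end{proposition}

\begin{proof}
The graph is a tree, and a spanning forest without isolated vertices contains every pendant edge.
This gives the claims on $\Delta_r$ and $\tau_r$.

Split the modes into four consecutive blocks of size $r$, and let $V$ be the range of the kernel.
The projection of $V$ on blocks $3$ and $4$ has dimension at most $r$, so a unitary on these two blocks makes $V$ vanish on block $4$.
Repeat with blocks $2,3$, and then with blocks $1,2$.
The Slater determinant is thus obtained by filling block $1$ and applying three second-quantized unitaries, each on $2r$ consecutive modes.

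Under the Jordan--Wigner transformation, each of them is a circuit of depth $\cO(r)$ on a line of $2r$ qubits \citep{Kiv18}.
Before each one, bring the relevant qubits onto the path, in order, with ordinary SWAP gates.
At the end, send each qubit to its own vertex.
Any permutation of the vertices of a tree can be routed in at most $3N$ layers of disjoint swaps \citep{ACG94}, so the total depth is $\cO(r)$.
\end{proof}

\section{Discussion}
\label{s:discussion}

When $\Delta_r(G)$ is bounded, adapting the quantum DPP sampler to a machine comes down to choosing one spanning tree.
No other elimination scheme and no other two-qubit gates can gain more than a factor $\cO(\log^2N)$ in worst-case depth.
Several questions remain.

First, we do not know whether a logarithmic factor is needed.
One logarithm comes from the number of relays in Lemma~\ref{l:paths}, and the other from the number of merging rounds.

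Second, we have not determined the depth when both $r$ and $\Delta_r(G)$ are large.
Proposition~\ref{p:caterpillar} shows that $\tau_r(G)$ is then the wrong quantity in general.

Third, the lower bound of Theorem~\ref{t:main} concerns exact sampling in the model of Definition~\ref{d:depth}.
Proposition~\ref{p:tree} tolerates large multiplicative errors, but it relies on rare events and says nothing about a constant error in total variation.
It also uses the prescribed placement of the items, since the kernel \eqref{e:kernel} is adapted to the graph.
Ancillas and adaptive measurements are not covered either.

Finally, we have not optimized the constants in Proposition~\ref{p:upper}.
On noisy hardware, the criterion suggested by \citet{BFF23} is the distance between the actual output and the target process, for which these constants matter.

\appendix
\section{Mathematical details}
\label{s:details}

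\subsection{Proof of Lemma~\ref{l:elementary}}
\label{s:proof_elementary}

If two laws are within total variation distance $\delta$, then the covariances of any two indicators under these laws differ by at most $3\delta$.

(i) Let $\bK$ project on the span of the all-ones vector and of $r-1$ independent vectors orthogonal to both it and $\be_1$.
Then $\bK_{1j}=1/N$ for all $j$.
Take a circuit of depth $d$ that samples $\DPP(\bK)$ within $\varepsilon$.
By \eqref{e:cov} and $3\varepsilon<N^{-2}$, output $1$ is correlated with every other output.
As the input is a product state, output $1$ has a common ancestor with each of them.

View each layer as a set of simultaneous calls, and run the layers in the order $d,\dots,1,1,\dots,d$.
A message that starts at vertex $1$ reaches every vertex.
Let the parent of a vertex be the one that first informs it, and order children by the time at which they are informed.
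This ordered spanning tree has $b(T)\leq2d$.
In particular, the circuit has at least $N-1$ gates.

(ii) Let $g$ be the least number of gates that suffices for all rank-$r$ projection kernels at error $\varepsilon$.
We have just seen that $g\geq N-1$, and we may assume $g\leq N^2$.

Consider the $N^{r(N-r)}$ matrices $\bX$ of size $r\times(N-r)$ with positive entries such that $N^3\bX_{ij}^2\in[N]$.
They satisfy $\|\bX\|\leq\sqrt{r(N-r)}/N\leq1/2$.
We can thus write a singular value decomposition $\bX=\sum_{l=1}^r\cos\theta_l\sin\theta_l\,\mathbf{x}_l\mathbf{y}_l^\top$.
The projection on the span of the orthonormal vectors $(\cos\theta_l\,\mathbf{x}_l,\sin\theta_l\,\mathbf{y}_l)$ has $\bX$ as its upper right block.
By \eqref{e:cov}, the corresponding DPPs are pairwise at distance at least $1/(3N^3)$.

For each of them, take a sampler with at most $g$ gates and error at most $\varepsilon$.
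Round each gate and each input qubit to a fixed net of mesh $1/(20N^3(g+N))$, in operator norm and Euclidean norm respectively.
The nets have $N^{\cO(1)}$ elements, and rounding moves the output law by at most $1/(20N^3)$.
Each rounded circuit is then within $3/(20N^3)<1/(6N^3)$ of its target, so the rounded circuits are all distinct.
Including the choice of the edges, there are $N^{\cO(g+N)}=N^{\cO(g)}$ of them.
Hence $g\geq c\,r(N-r)\geq cNr/2$.
The bound on the depth follows, since a layer has at most $N/2$ gates.

\subsection{Proof of Lemma~\ref{l:clusters}}
\label{s:proof_clusters}

Start from a forest that achieves $\Delta_r(G)$, and root each component.
As long as the remaining part of a component has at least $r$ vertices, choose a deepest vertex whose remaining subtree has at least $r$ vertices, and detach that subtree.
The subtrees of its children have fewer than $r$ vertices, so the detached piece has height at most $r-1$ and diameter at most $2r-2$.
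What is left at the end is connected and has fewer than $r$ vertices.
If it is not empty, reattach it to an adjacent piece by an edge of the original forest.
All pieces then have diameter at most $3r$, and no degree exceeds its initial value.

\end{document}
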